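# Worst-Case Cost of SPAM-Robust Ramsey Spectroscopy of Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Decay rates are often regarded as insensitive to state-preparation-and-measurement (SPAM) errors. We determine how far this holds for correlated dephasing on $n$ qubits. The preparation and measurement errors are fixed, unknown channels within diamond distance $\epsilon_s,\epsilon_m\le 1/10$ of the identity, and each run consists of a preparation, a free evolution and a measurement. We show that the worst-case number of runs $N^*$ needed to learn the dephasing coefficients of a pair of qubits, to small error $\delta$, satisfies $\ln N^*=\Theta(\ln(1/\delta)+\min\{n,\epsilon_s\epsilon_m/\delta\})$.

For large $n$, the upper bound is attained by one- and two-qubit Ramsey spectroscopy, with a randomized check on the other qubits. The lower bound allows adaptivity, entangled probes and noiseless ancillas. It holds with only $O(\log^2 n)$ correlated pairs and, up to a squared logarithm in the exponent, with none. The hard instances use nonlocal SPAM errors and some qubits that do not dephase. We also show that setting-dependent errors of size $O(n^{-1/2})$ can make the decay curves of large Greenberger-Horne-Zeilinger (GHZ) states exact exponentials whose rates indicate a correlation that is absent.

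## I. Introduction

The noise in a quantum processor has to be characterized using the processor's own imperfect preparations and measurements. A common strategy is to measure decay rates, on the grounds that SPAM errors change the amplitude of a decay curve and leave its rate alone. It is important to know what precision this strategy can reach in a many-qubit system.

We study this question for Markovian correlated dephasing on $n$ qubits. The noise is described by a real positive semidefinite matrix $C=(c_{jk})$, and evolution for time $t$ is the channel

$$
\mathcal T_t(|\mathbf a\rangle\langle\mathbf b|)=e^{-\Gamma_{\mathbf{ab}}t}|\mathbf a\rangle\langle\mathbf b|,\qquad
\Gamma_{\mathbf{ab}}=2(\mathbf a-\mathbf b)^TC(\mathbf a-\mathbf b), \tag{1.1}
$$

where $\mathbf a,\mathbf b\in\{0,1\}^n$. Seif, Hafezi and Liu [1] showed that a sparse $C$ can be recovered by compressed sensing from the decay rates of random GHZ states. They also considered SPAM errors of sizes $\epsilon_s$ and $\epsilon_m$. The first-order terms leave the decay rate unchanged, and they bounded the growth of the second-order term, which can contain other rates. Their analysis leaves open whether a better protocol could remove the second-order term at polynomial cost.

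We show that it can be removed, but in the worst case only at exponential cost. Choose units in which $c_{jj}\le1$, let $\delta$ be the desired accuracy, and define

$$
\beta=\epsilon_s\epsilon_m,\qquad \xi=\beta/\delta .
$$

For protocols built from prepare-evolve-measure runs, the cost of learning the coefficients of one pair of qubits is as follows.

| Method | Worst-case number of runs |
|---|---|
| Ramsey spectroscopy with a spectator check (Sections III A, III B) | $O(\delta^{-2})\,e^{O(\xi)}$ |
| Process tomography (Section III C) | $O(\delta^{-2})\,e^{O(n)}$ |
| Any protocol, $O(\log^2n)$ correlated pairs (Section IV C) | at least $e^{\Omega(\min\{n,\xi\})}$ |
| Any protocol, no correlated pairs (Section IV D) | at least $e^{\Omega(\min\{n,\xi/\log^2\xi\})}$ |

Thus shot-noise scaling persists down to $\delta\approx\epsilon_s\epsilon_m$. Beyond that point, progress is logarithmically slow. For fixed nonzero error strengths and large $N$, the best accuracy with $N$ runs is $\Theta(\epsilon_s\epsilon_m/\ln N)$, until $N$ becomes exponential in $n$.

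The upper bound requires a change to the experiment. In Section II B we show that a GHZ decay curve can be a perfect exponential with the wrong rate. In Section III we prevent this by preparing the unused qubits in a random basis state and checking that they come back unchanged. The unwanted exponentials then have total weight at most $2\beta$, for every $n$, and a polynomial filter separates them from the signal.

For the lower bound, in Section IV, the preparation error occasionally moves a coherence to a place where it decays at a slightly different rate, and the measurement error moves it back. A signed combination of these detours imitates a change in $C$, at all times and on all inputs, up to an exponentially small error. Random unitaries on the remaining qubits conceal the detours that are only half completed.

It is useful to compare these results with earlier work. Precision limits for correlated dephasing [2,3] and local Lindbladians [4] have been obtained without SPAM errors. Efficient SPAM-robust methods are known for Pauli channels [5] and sparse Lindbladians [6]. They use random gates to strip unwanted components from the noisy state and observable. In our model, every gate belongs to the preparation or the measurement, so no trusted gate acts between the two errors. Other works ask which parameters are identifiable at all [7,8]. Here $C$ is identifiable, essentially because spectra are gauge invariant [9,10], and the obstruction is purely statistical. This also contrasts with rotation angles, which robust phase estimation learns efficiently under constant SPAM errors [11].

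Two ingredients have close precedents. The rate $e^{\Theta(\xi)}$ is analogous to the exponential cost of Gaussian location estimation under mean-shift contamination [12,13]. Our task is to bound the contamination that quantum errors can produce, and to realize it with fixed channels against every possible probe. The one-sided likelihood-ratio argument in Appendix B follows the approach of Chen, Cotler, Huang and Li [14].

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_\diamond$ for the operator, Frobenius, trace and diamond norms. The identity channel is $\mathrm{id}$, and a dagger on a superoperator denotes its Hilbert-Schmidt adjoint. The letter $K$ denotes a large universal constant, whose value may change from line to line. A *correlated pair* is a nonzero entry of $C$ above the diagonal.

## II. Spectroscopy with SPAM Errors

### A. Model and Main Result

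Fix $0\le\epsilon_s,\epsilon_m\le1/10$. We call $(C,\mathcal E_s,\mathcal E_m)$ *admissible* if $C\succeq0$, all $c_{jj}\le1$, and $\mathcal E_s,\mathcal E_m$ are $n$-qubit channels with

$$
\|\mathcal E_s-\mathrm{id}\|_\diamond\le\epsilon_s,\qquad \|\mathcal E_m-\mathrm{id}\|_\diamond\le\epsilon_m .
$$

These conditions imply the bounds on perturbed states and observables that are assumed in [1]. The errors do not depend on the evolution time, and they are the same in every run. A *run* consists of three steps:

1. Prepare any state of the $n$ qubits and a noiseless ancilla.
2. Choose any $t\ge0$. The $n$ qubits undergo $\Lambda_t=\mathcal E_m\mathcal T_t\mathcal E_s$.
3. Measure the qubits and the ancilla with any finite-outcome POVM.

All choices may depend on earlier outcomes. Only classical information is kept between runs.

Let $N^*$ be the smallest number of runs with which some protocol estimates $c_{11}$, $c_{12}$ and $c_{22}$ to within $\delta$, with probability at least $2/3$, for every admissible triple.

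**Theorem II.1.** *For $n\ge2$ and $0<\delta\le1/10$,*

$$
\frac1K\max\left\{\delta^{-2},\,e^{\min\{n,\xi\}/K}\right\}\;\le\;N^*\;\le\;K\delta^{-2}e^{K\min\{n,\xi\}} . \tag{2.1}
$$

*The lower bound holds even if $C$ is promised to have at most $K\ln^2n$ correlated pairs. If $C$ is promised to be diagonal, it holds with $\xi$ replaced by $\xi/\ln^2(2+\xi)$.*

The same lower bounds apply to estimation with error $\delta\|C\|_F$ in Frobenius norm, the criterion used in [1]. In the other direction, repeating the protocol for every pair and taking medians gives all entries of $C$ to within $\delta$. This costs an extra factor $O(n^2\log n)$.

### B. Spurious Correlations in GHZ Decay Curves

We first show why the experiment of [1] is not sufficient for the upper bound. That experiment prepares $\rho_0=|\psi_+\rangle\langle\psi_+|$, where $|\psi_\pm\rangle=(|\mathbf a\rangle\pm|\mathbf b\rangle)/\sqrt2$, and observes $P(t)=\operatorname{Tr}[\rho_0\Lambda_t(\rho_0)]$.

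Suppose that $C=\gamma I$ and that $\mathbf a,\mathbf b$ differ in $w$ positions. The true decay rate is then $2\gamma w$, and random settings have $w\approx n/2$.

**Proposition II.2.** *Let $w,w'\in[n/3,2n/3]$ be integers of equal parity, with $0<|w'-w|\le\beta n/K$. For any such $\mathbf a,\mathbf b$, there are admissible errors for which*

$$
P(t)=A+Be^{-2\gamma w't}\quad\text{for all }t\ge0,
$$

*where $A$ and $B$ are $1/2+O(\epsilon_s+\epsilon_m)$.*

*Proof.* Let $F_w=\binom nw^{-1}\sum_{|S|=w}\prod_{i\in S}X_i$, where $X_i$ is the Pauli $X$ operator on qubit $i$. Appendix A shows that

$$
\|F_{w'}-F_w\|\le K|w'-w|/n. \tag{2.2}
$$

Set $p=\epsilon_s/2$, $q=\epsilon_m/2$ and $F=h(F_{w'}-F_w)$, with $0<h\le1/(pq)$. If the constant in the hypothesis is large enough, then $\|F\|\le1$.

With probability $p$, let $\mathcal E_s$ replace the state by $|+\rangle^{\otimes n}$. With probability $q$, let $\mathcal E_m$ measure $\{(I\pm F)/2\}$ and prepare $|\psi_\pm\rangle$ accordingly. Otherwise both channels do nothing. Writing $z=e^{-2\gamma t}$, we get

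$$
2P(t)=(1-q)(1-p+2^{1-n}p)(1+z^w)+q+qh\Big[p(z^{w'}-z^w)-(1-p)\tbinom nw^{-1}z^w\Big].
$$

The coefficient of $z^w$ vanishes when

$$
h=\frac{(1-q)(1-p+2^{1-n}p)}{q\,[\,p+(1-p)\binom nw^{-1}]}\le\frac1{pq}.
$$

The hypothesis gives $p\binom nw\ge pn\ge1/q$. Hence $B=pqh/2=1/2+O(p+q)$, and the estimate for $A$ is immediate. ∎

Adding one correlated pair with $c_{12}=\gamma$ changes each GHZ rate by $0$ or $\pm4\gamma$, which corresponds to $w'=w$ or $w\pm2$. Suppose each measurement circuit has its own error. Then errors of size $O(n^{-1/2})$ can make every typical setting report the rate that this nonexistent pair would produce. The exponential fits have no residual, however many samples are taken.

## III. Learning Decay Rates with Unknown SPAM Errors

We now prove the upper bound in (2.1). For $J=\{1\}$, $\{2\}$ or $\{1,2\}$, let $\Gamma_J=2\sum_{j,k\in J}c_{jk}\in[0,8]$. Then

$$
c_{jj}=\Gamma_{\{j\}}/2,\qquad c_{12}=(\Gamma_{\{1,2\}}-\Gamma_{\{1\}}-\Gamma_{\{2\}})/4 .
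$$

For each $J$, it suffices to estimate $z=e^{-\Gamma_J/8}$ by a number in $[1/e,1]$, with error at most $\delta/20$. This determines $\Gamma_J$ to within $8e\delta/20<4\delta/3$.

### A. Checking the Spectator Qubits

Let $G=|0\cdots0\rangle\langle1\cdots1|+|1\cdots1\rangle\langle0\cdots0|$ act on the qubits in $J$. We use the following experiment.

1. Choose $\sigma\in\{\pm1\}$ and $\mathbf x\in\{0,1\}^{n-|J|}$ uniformly at random.
2. Prepare $(|0\cdots0\rangle+\sigma|1\cdots1\rangle)/\sqrt2$ on $J$, and $|\mathbf x\rangle$ on the other qubits.
3. After time $t$, measure $G$, obtaining $o\in\{0,\pm1\}$. Measure the other qubits in the computational basis.
4. Record $\sigma o$ if the other qubits return $\mathbf x$, and record $0$ otherwise.

With $G_{\mathbf x}=G\otimes|\mathbf x\rangle\langle\mathbf x|$, the mean of the record is

$$
f(t)=\tfrac12\,\mathbb E_{\mathbf x}\operatorname{Tr}[G_{\mathbf x}\Lambda_t(G_{\mathbf x})].
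$$

**Lemma III.1.** *There are time-independent numbers $A\ge4/5$ and $\mu_{\mathbf{ab}}$ such that*

$$
f(t)=Ae^{-\Gamma_Jt}+\sum_{\mathbf a,\mathbf b}\mu_{\mathbf{ab}}e^{-\Gamma_{\mathbf{ab}}t},\qquad \sum_{\mathbf a,\mathbf b}|\mu_{\mathbf{ab}}|\le2\beta .
$$

*Proof.* Write $\mathcal E_s=\mathrm{id}+\mathcal N_s$ and $\mathcal E_m=\mathrm{id}+\mathcal N_m$. The operator $G_{\mathbf x}$ is an eigenoperator of $\mathcal T_t=\mathcal T_t^\dagger$, with $\|G_{\mathbf x}\|=1$ and $\|G_{\mathbf x}\|_{\rm tr}=2$. So the terms of order zero and one sum to $Ae^{-\Gamma_Jt}$, where $|A-1|\le\epsilon_s+\epsilon_m$.

The remaining term is $\frac12\mathbb E_{\mathbf x}\operatorname{Tr}[\mathcal N_m^\dagger(G_{\mathbf x})\,\mathcal T_t\mathcal N_s(G_{\mathbf x})]$. Expanding it in the computational basis and applying Cauchy-Schwarz gives

$$
\sum|\mu_{\mathbf{ab}}|\le\tfrac12\,\mathbb E_{\mathbf x}\,\|\mathcal N_m^\dagger(G_{\mathbf x})\|_F\,\|\mathcal N_s(G_{\mathbf x})\|_F .
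$$

The last factor is at most $\|\mathcal N_s(G_{\mathbf x})\|_{\rm tr}\le2\epsilon_s$.

The other factor can be exponentially large for a particular $\mathbf x$, but it is small on average. Let $\tau_{\mathbf x}$ be independent random signs. Since $\|\sum_{\mathbf x}\tau_{\mathbf x}G_{\mathbf x}\|=1$,

$$
\sum_{\mathbf x}\|\mathcal N_m^\dagger(G_{\mathbf x})\|_F^2=\mathbb E_\tau\Big\|\mathcal N_m^\dagger\Big(\sum_{\mathbf x}\tau_{\mathbf x}G_{\mathbf x}\Big)\Big\|_F^2\le2^n\epsilon_m^2 .
$$

There are at least $2^{n-2}$ strings $\mathbf x$, so $\mathbb E_{\mathbf x}\|\mathcal N_m^\dagger(G_{\mathbf x})\|_F\le2\epsilon_m$. ∎

The proof is unchanged if the preparation error depends on the prepared state and the measurement error depends on $J$. So this experiment also tolerates circuit-dependent errors like those in Section II B.

### B. Extracting the Decay Rate

Let $M$ be the smallest positive odd integer with $M\ge400\xi$, and set $\eta=5^{-M-1}\delta/40$. For $i=0,\dots,M$, we compute a sample mean $\hat f_i$ that estimates $f(i/8)$. By Hoeffding's inequality, a total of

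$$
O\big(M\eta^{-2}\ln(M+1)\big)\le K\delta^{-2}e^{K\xi}
$$

runs makes all these estimates, for all three sets $J$, accurate to within $\eta$ with probability at least $2/3$. Assume that this event occurs.

For a polynomial $P(\zeta)=\sum_{i\le M}P_i\zeta^i$, write $\hat f[P]=\sum_iP_i\hat f_i$. Let $T_d$ be the Chebyshev polynomial of degree $d$, and let $P_{d,v}(\zeta)=T_d(\zeta-v)$. Our estimator is

$$
\hat z=\operatorname*{arg\,min}_{v\in[1/e,1]}\ \max_{d\le M,\ d\text{ odd}}\big|\hat f[P_{d,v}]\big| .
$$

We have $|P_{d,v}|\le1$ on $[0,1]$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $5^d$. Lemma III.1 therefore gives

$$
\big|\hat f[P_{d,v}]-A\,T_d(z-v)\big|\le 2\beta+5^M\eta=:\eta' .
$$

Since $T_d(0)=0$ for odd $d$, the minimum that defines $\hat z$ is at most $\eta'$. It follows that

$$
\max_{d\le M,\ d\text{ odd}}|T_d(z-\hat z)|\le\tfrac52\eta'. \tag{3.1}
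$$

We claim that the left side is at least $\frac12\min\{1,M|z-\hat z|\}$. Let $\vartheta=\arcsin|z-\hat z|$, so that $|T_d(z-\hat z)|=|\sin d\vartheta|$ for odd $d$. Take the largest odd $d\le M$ with $d\vartheta\le\pi/2$. If $d=M$, then $\sin d\vartheta\ge2M\vartheta/\pi\ge M|z-\hat z|/2$. Otherwise $3d\vartheta\ge(d+2)\vartheta>\pi/2$, so $\sin d\vartheta\ge1/2$. This proves the claim.

Combining the claim with (3.1),

$$
\min\{1,M|z-\hat z|\}\le10\beta+\delta/40<1 .
$$

Hence $|z-\hat z|\le10\beta/M+\delta/40\le\delta/20$. We conclude that $N^*\le K\delta^{-2}e^{K\xi}$.

### C. Small Systems

When $n<\xi$, we use the similarity argument familiar from gate set tomography [9]. Set $\eta=\delta/140$. Estimating every Pauli transfer matrix entry gives $\Lambda_0$ and $\Lambda_{1/8}$ to within $\eta$ in diamond norm, with probability at least $2/3$, using $2^{O(n)}\eta^{-2}$ runs.

Output any admissible triple $(C',\mathcal E_s',\mathcal E_m')$ whose channels are within $\eta$ of both estimates. All four error channels are invertible as linear maps, with inverses of norm at most $10/9$. Define $\mathcal X=(\mathcal E_m')^{-1}\mathcal E_m$ and $\mathcal Y=\mathcal E_s'\mathcal E_s^{-1}$. Then

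$$
\|\mathcal X\mathcal T_t-\mathcal T_t'\mathcal Y\|_\diamond\le\tfrac52\eta\qquad(t=0,\ 1/8),
$$

and so $\|\mathcal X\mathcal T_{1/8}-\mathcal T'_{1/8}\mathcal X\|_\diamond\le5\eta$.

Take the diagonal matrix element of this map at $|\mathbf a\rangle\langle\mathbf b|$. Since $\|\mathcal X-\mathrm{id}\|_\diamond\le2/9$, we obtain

$$
|e^{-\Gamma_{\mathbf{ab}}/8}-e^{-\Gamma'_{\mathbf{ab}}/8}|\le7\eta=\delta/20 .
$$

This completes the proof of the upper bound.

## IV. Lower Bounds

We divide the qubits into three registers:

- The probe $\mathsf P$ consists of qubits 1, 2 and 3.
- The clock $\mathsf Q$ consists of the next $\ell$ qubits. Its basis states are labeled by integers $0\le j<k=2^\ell$, least significant bit first.
- The remaining qubits form $\mathsf W$, of dimension $D=2^{n-\ell-3}\ge2$. They do not dephase.

Let $\Delta$ be complete dephasing of $\mathsf P$ in the computational basis. It commutes with every channel of the form (1.1).

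### A. Passing a Coherence from One Error to the Other

A *relay* consists of channels

$$
\mathcal A_\sigma=\mathcal A^0+\sigma\mathcal A^1,\qquad\mathcal B_\sigma=\mathcal B^0+\sigma\mathcal B^1\qquad(\sigma=\pm1)
$$

on $\mathsf{PQ}$, such that $\Delta\mathcal A^0=\mathcal A^0$ and $\mathcal B^0\Delta=\mathcal B^0$.

If the two errors could share a secret random sign $\sigma$, they could add the term $\mathcal B^1\mathcal T_t\mathcal A^1$ to the evolution without revealing $\mathcal A^1$ or $\mathcal B^1$ separately. Our model gives them no shared memory. The next lemma shows that fixed channels can produce the same effect.

**Lemma IV.1.** *Let $C,C'$ be admissible correlation matrices supported on $\mathsf{PQ}$, with $\mathcal T_t\Delta=\mathcal T_t'\Delta$ for all $t$. Suppose there are $L$ relays and real weights $w_\lambda$ such that*

$$
\Big(\sum_\lambda\sqrt{|w_\lambda|}\Big)^2\le\frac\beta{24}, \tag{4.1}
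$$

$$
\Big\|\mathcal T_t'-\mathcal T_t-\sum_\lambda w_\lambda\mathcal B_\lambda^1\mathcal T_t\mathcal A_\lambda^1\Big\|_\diamond\le\eta\quad\text{for all }t\ge0. \tag{4.2}
$$

*If a protocol with $N$ runs distinguishes $C$ from $C'$ with probability at least $2/3$ under all admissible errors, then*

$$
N\ge K^{-1}\min\big\{1/\eta,\ \sqrt{D/(L+1)}\big\}.
$$

*Proof.* We may assume $\beta>0$. By changing the sign of $\mathcal B^1_\lambda$, we may also assume $w_\lambda\ge0$. Put $p=\epsilon_s/2$ and $q=\epsilon_m/2$.

Let $Z$ be a Pauli $Z$ operator on one qubit of $\mathsf W$. Define maps on $\mathsf W$ by

$$
\mathcal D(\rho)=\operatorname{Tr}(\rho)\frac ID,\qquad\mathcal Z(\rho)=\operatorname{Tr}(\rho)\frac ZD,\qquad\mathcal Z^\dagger(\rho)=\operatorname{Tr}(Z\rho)\frac ID .
$$

They satisfy $\mathcal D\mathcal Z=\mathcal Z^\dagger\mathcal D=0$ and $\mathcal Z^\dagger\mathcal Z=\mathcal D$.

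We construct a list of branches $\nu$. Each has a probability $\pi_\nu$ and two channels $\mathcal S_\nu,\mathcal M_\nu$. Relay $\lambda$ supplies three branches. With $\omega_\lambda=\sqrt{(1-p)(1-q)w_\lambda/(pq)}$, they are:

| $\nu$ | $\pi_\nu$ | $\mathcal S_\nu$ | $\mathcal M_\nu$ |
|---|---|---|---|
| $(\lambda,\sigma)$, $\sigma=\pm1$ | $\omega_\lambda/\sqrt2$ | $\mathcal A_{\lambda,\sigma}\otimes\mathrm{id}$ | $\mathcal B_{\lambda,\sigma}\otimes\mathrm{id}$ |
| $(\lambda,0)$ | $\omega_\lambda$ | $\mathcal A^0_\lambda\otimes\mathcal D+\mathcal A^1_\lambda\otimes\mathcal Z$ | $\mathcal B^0_\lambda\otimes\mathcal D+\mathcal B^1_\lambda\otimes\mathcal Z^\dagger$ |

The maps in the last row are channels. The first picks a random $\sigma$, applies $\mathcal A_{\lambda,\sigma}$, and resets $\mathsf W$ to $(I+\sigma Z)/D$. The second measures $Z$ to obtain $\sigma$, applies $\mathcal B_{\lambda,\sigma}$, and resets $\mathsf W$ to $I/D$.

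By (4.1), these probabilities sum to at most $(1+\sqrt2)/\sqrt6<1$. We give the remaining probability to one more branch, with $\mathcal S_\nu=\mathcal M_\nu=\Delta\otimes\mathcal D$.

Draw independent Haar-random unitaries $U_\nu$ on $\mathsf W$, once and for all, and let $\mathcal U_\nu$ be conjugation by $U_\nu$. Under the first hypothesis, the noise is $C$ and the errors are

$$
\mathcal E_s=(1-p)\,\mathrm{id}+p\sum_\nu\pi_\nu\,\mathcal U_\nu\mathcal S_\nu,\qquad
\mathcal E_m=(1-q)\,\mathrm{id}+q\sum_\nu\pi_\nu\,\mathcal M_\nu\,\mathcal U_\nu^\dagger. \tag{4.3}
$$

Under the second hypothesis, the noise is $C'$ and we use (4.3) with every $\mathcal A^1_\lambda$ and $\mathcal B^1_\lambda$ set to zero. Both triples are admissible for every choice of the unitaries.

We next compute averages over the unitaries, which we denote by bars. Under both hypotheses,

$$
\bar{\mathcal E}_s=(1-p)\,\mathrm{id}+p\,\bar{\mathcal A}\otimes\mathcal D,\qquad\bar{\mathcal E}_m=(1-q)\,\mathrm{id}+q\,\bar{\mathcal B}\otimes\mathcal D .
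$$

Here $\bar{\mathcal A}$ is a mixture of $\Delta$ and the $\mathcal A^0_\lambda$, and $\bar{\mathcal B}$ is the corresponding mixture of $\Delta$ and the $\mathcal B^0_\lambda$.

When both errors take the same branch, the unitary cancels, because it commutes with the evolution. In all other terms, each unitary averages to $\mathcal D$. Therefore

$$
\begin{aligned}
\bar\Lambda_t&=\bar{\mathcal E}_m\mathcal T_t\bar{\mathcal E}_s+pq\sum_\nu\pi_\nu^2\,\mathcal M_\nu\big[\mathcal T_t\otimes(\mathrm{id}-\mathcal D)\big]\mathcal S_\nu\\
&=\bar{\mathcal E}_m\mathcal T_t\bar{\mathcal E}_s+pq\sum_\lambda\omega_\lambda^2\Big[\mathcal B^0_\lambda\mathcal T_t\mathcal A^0_\lambda\otimes(\mathrm{id}-\mathcal D)+\mathcal B^1_\lambda\mathcal T_t\mathcal A^1_\lambda\otimes\mathrm{id}\Big].
\end{aligned}
$$

The formula for $\bar\Lambda'_t$ has $\mathcal T'_t$ in place of $\mathcal T_t$ and lacks the last term. Since $\mathcal T_t\Delta=\mathcal T_t'\Delta$, every term containing $\bar{\mathcal A}$, $\bar{\mathcal B}$ or $\mathcal A^0_\lambda$ is the same in the two formulas. Hence

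$$
\bar\Lambda_t-\bar\Lambda_t'=(1-p)(1-q)\Big[\mathcal T_t-\mathcal T_t'+\sum_\lambda w_\lambda\mathcal B^1_\lambda\mathcal T_t\mathcal A^1_\lambda\Big]\otimes\mathrm{id}.
$$

This has diamond norm at most $\eta$. Replacing one run at a time shows that the transcripts produced by the two averaged channels are within total variation distance $N\eta/2$.

In the actual experiment, the unitaries are not redrawn between runs. Appendix B shows that this changes each transcript distribution by at most $(3L+1)N^2/D$. A successful protocol must therefore satisfy

$$
N\eta/2+2(3L+1)N^2/D\ge1/3 .\qquad\blacksquare
$$

### B. Shifting a Decay Rate

We need two tools in order to satisfy (4.1) and (4.2). The first expresses a small shift of an analytic function through its values on a grid. It is proved in Appendix C.

**Lemma IV.2.** *Let $k$ be a positive multiple of 32, and let $\theta\in[-1,1]$. There are real weights $w_y(\theta)$, indexed by integers $|y|\le k/4$, with*

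$$
|w_y(\theta)|\le K|\theta|(1+|y|)^{-7},
$$

*such that every $\phi$ that is analytic and bounded by 1 on the disk $|z|\le1/2$ satisfies*

$$
\Big|\phi(\theta/k)-\phi(0)-\sum_yw_y(\theta)\,\phi(y/k)\Big|\le K2^{-k/32}.
$$

The second tool is an explicit relay. Choose basis states $a\ne b$ and $\tilde a\ne\tilde b$ of $\mathsf P$, and partial isometries $O,O'$ on $\mathsf Q$. Set

$$
V=|\tilde a\rangle\langle a|\otimes O,\qquad V'=|\tilde b\rangle\langle b|\otimes O',\qquad V_\sigma=V+\sigma V'.
$$

Both $V_\sigma^\dagger V_\sigma$ and $V_\sigma V_\sigma^\dagger$ are projectors. They are independent of $\sigma$ and block diagonal in $\mathsf P$. So the channels

$$
\begin{aligned}
\mathcal A_\sigma(\rho)&=V_\sigma\rho V_\sigma^\dagger+\operatorname{Tr}[(I-V_\sigma^\dagger V_\sigma)\rho]\,I/(8k),\\
\mathcal B_\sigma(\rho)&=V_\sigma^\dagger\rho V_\sigma+\operatorname{Tr}[(I-V_\sigma V_\sigma^\dagger)\rho]\,I/(8k)
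\end{aligned} \tag{4.4}
$$

form a relay, with

$$
\mathcal A^1(\rho)=V\rho V'^\dagger+V'\rho V^\dagger,\qquad\mathcal B^1(\rho)=V^\dagger\rho V'+V'^\dagger\rho V.
$$

The map $\mathcal A^1$ moves the $(a,b)$ block of $\rho$ to the $(\tilde a,\tilde b)$ block, and $\mathcal B^1$ moves it back. They act in the adjoint manner on the $(b,a)$ block, and $\mathcal A^1$ annihilates all other blocks.

### C. Sparse Correlated Dephasing

Set $\alpha=40\delta$. Let $k$ be the largest power of two with $k\le\min\{n,\xi/K_0\}$, where $K_0$ is a large constant. We may assume $k\ge32$, since otherwise the claimed exponential bound is only a constant. Note that $2k\alpha\le80\beta/K_0\le1$.

We take $C=\mathbf u\mathbf u^T/81$ and $C'=\mathbf u'\mathbf u'^T/81$, where

$$
\mathbf u=\big(3,\,9,\,1,\ \tfrac1k,\tfrac2k,\tfrac4k,\dots,\tfrac12,\ 0,\dots,0\big),\qquad \mathbf u'=\mathbf u+\alpha(\mathbf e_1-\mathbf e_2).
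$$

Both matrices are admissible. They have $\binom{\ell+3}2=O(\log^2n)$ correlated pairs and Frobenius norm below $1.2$. Moreover,

$$
c'_{12}-c_{12}=(6\alpha-\alpha^2)/81>2.4\,\delta .
$$

An estimate with entrywise error $\delta$, or with relative Frobenius error $\delta$, therefore distinguishes them.

Consider the coherence $|a,j\rangle\langle b,j'|$ on $\mathsf{PQ}$, and write $r=a-b\in\{0,\pm1\}^3$. Its decay rates under the two hypotheses are $\frac2{81}x^2$ and $\frac2{81}(x+\theta/k)^2$, where

$$
x=x_0+\frac{j-j'}k,\qquad x_0=3r_1+9r_2+r_3,\qquad\theta=k\alpha(r_1-r_2).
$$

If $r_1=r_2$, the rates agree. In particular, $\mathcal T_t\Delta=\mathcal T_t'\Delta$. If $r_1\ne r_2$, then $2\le|x_0|\le10$ and $|x|\ge1$.

Fix an ordering of each pair $\{a,b\}$ with $r_1\ne r_2$. For each such pair, each integer $|y|\le k/4$ and each carry $\kappa\in\{0,\pm1\}$, we use one relay of the form (4.4), with weight $w_y(\theta)$. It is specified as follows.

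1. Choose $\tilde a,\tilde b$ with $(3,9,1)\cdot(\tilde a-\tilde b)=x_0+\kappa$. This is possible because balanced ternary represents every integer in $[-13,13]$. We have $\tilde a\ne\tilde b$ because $x_0+\kappa\ne0$.
2. Let $O|j\rangle=|j+y-\kappa k\rangle$ if $0\le j+y-\kappa k<k$, and let $O|j\rangle=0$ otherwise. Let $O'=I$.

For given $j$ and $y$, exactly one value of $\kappa$ contributes. That relay moves the coherence to one in which $x$ is replaced by $x+y/k$, and returns it after the evolution. Thus $\sum_\lambda w_\lambda\mathcal B^1_\lambda\mathcal T_t\mathcal A^1_\lambda$ multiplies $|a,j\rangle\langle b,j'|$ and its adjoint by

$$
\sum_yw_y(\theta)\,\phi(y/k),\qquad\phi(z)=\exp\big[-\tfrac{2t}{81}(x+z)^2\big].
$$

The map $\mathcal T_t'-\mathcal T_t$ multiplies the same operators by $\phi(\theta/k)-\phi(0)$.

For $|z|\le1/2$ and $|x|\ge1$, we have $\operatorname{Re}(x+z)^2\ge0$. So $|\phi|\le1$ on this disk for every $t\ge0$, and Lemma IV.2 applies uniformly in time. Summing over the $(8k)^2$ matrix entries gives (4.2) with $\eta\le Kk^22^{-k/32}$.

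There are $L=O(k)$ relays, and

$$
\Big(\sum_\lambda\sqrt{|w_\lambda|}\Big)^2\le Kk\delta\le K\beta/K_0 .
$$

So (4.1) holds when $K_0$ is large enough. Finally, $D=2^n/(8k)\ge2^k/(8k)$. Lemma IV.1 now gives $N\ge e^{k/K}/K$. Since $k\ge\frac12\min\{n,\xi/K_0\}$, this proves the exponential lower bound in (2.1).

### D. Uncorrelated Dephasing

Again set $\alpha=40\delta$. Now let $k=2^\ell$ be the largest power of two with $k\le n$ and $k\ell^2\le\xi/K_0$. As before, we may assume $k\ge32$. Take

$$
C=\tfrac14\operatorname{diag}\big(2,2,1,\ \tfrac1k,\tfrac2k,\dots,\tfrac12,\ 0,\dots,0\big),\qquad C'=C+\tfrac\alpha4\operatorname{diag}(1,-1,0,\dots,0).
$$

Both matrices have Frobenius norm below 1, and $c_{11}'-c_{11}=10\delta$. The two rates of $|a,j\rangle\langle b,j'|$ are $x/2$ and $(x+\theta/k)/2$, where

$$
x=x_0+\frac ik,\quad i=j\oplus j',\quad x_0=2|r_1|+2|r_2|+|r_3|,\quad\theta=k\alpha(|r_1|-|r_2|).
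$$

Here $\oplus$ is bitwise addition. The rates can differ only if $|r_1|\ne|r_2|$, in which case $x_0\in\{2,3\}$. For each carry $\kappa\in\{0,\pm1\}$, the number $x_0+\kappa$ then lies in $\{1,2,3,4\}$, so it is the value of $x_0$ for some pair $\tilde a\ne\tilde b$.

This time we must add $y$ to $i$. Write $i+y=\kappa k+(i\oplus g)$, where $g$ marks the bits that change. We claim that $\{0,1\}^\ell$ splits into at most $2(1+|y|)(\ell+1)$ subcubes, on each of which $\kappa$ and $g$ are constant. To see this, fix the lowest $h$ bits of $i$, where $h\ge0$ is the least integer with $2^h>|y|$. This determines a carry in $\{0,\pm1\}$ into the higher bits. If that carry is nonzero, also fix the higher bits through the first one that absorbs it, or all of them if none does.

For each pair $\{a,b\}$ with $|r_1|\ne|r_2|$, each $|y|\le k/4$ and each subcube, we use one relay of weight $w_y(\theta)$. Suppose the subcube is defined by $i_H=i^0_H$, for a set $H$ of bit positions.

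1. Define $\mathcal B_\sigma$ by (4.4), with $O=X^g$ and $O'=I$.
2. Define $\mathcal A_\sigma$ by (4.4), with $O=(-1)^{v\cdot i^0}X^gZ^v$ and $O'=Z^v$, averaged over all bit strings $v$ supported on $H$.

Here $X^g$ and $Z^v$ are Pauli strings on $\mathsf Q$. Averaging preserves the relay conditions. It multiplies the coherence by $\mathbb E_v(-1)^{v\cdot(i\oplus i^0)}$, which is the indicator function of the subcube. So for each $y$, exactly one relay acts, and it replaces $x$ by $x+y/k$.

Lemma IV.2, applied to $\phi(z)=e^{-t(x+z)/2}$, gives (4.2) with the same $\eta$ as before. There are $L=O(k^2\ell)$ relays, and

$$
\Big(\sum_\lambda\sqrt{|w_\lambda|}\Big)^2\le Kk\delta\,\ell^2\Big(\sum_y(1+|y|)^{-5/2}\Big)^2\le K\beta/K_0 .
$$

Lemma IV.1 again gives $N\ge e^{k/K}/K$. Here $k\ge K^{-1}\min\{n,\xi/\ln^2(2+\xi)\}$, as required.

### E. Shot Noise

It remains to prove $N^*\ge\delta^{-2}/K$. We use a standard simulation argument (compare [15]). Take no SPAM errors, let $c_{11}$ be $1/2$ or $1/2+3\delta$, and set all other entries to zero.

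A run can then be simulated from one coin toss, which decides whether $Z_1$ is applied. The probability of applying it is $(1-e^{-t})/2$ or $(1-e^{-(1+6\delta)t})/2$. The relative entropy of the second coin with respect to the first is bounded by their $\chi^2$ divergence, which is at most

$$
36\delta^2t^2/(e^{2t}-1)\le18\delta^2 .
$$

The chain rule and Pinsker's inequality give $N\ge1/(81\delta^2)$. This completes the proof of Theorem II.1. ∎

### F. Twirled Circuits

The lower bounds also cover some deep circuits. Suppose a protocol uses the channels $\Lambda_t$ a total of $N$ times, with arbitrary ideal gates and quantum memory in between. Suppose also that each use is conjugated by a fresh uniformly random Pauli operator, whose label is then discarded.

Each use is then a Pauli channel. Its error can be sampled in one run, by sending in half of a maximally entangled state and measuring in the Bell basis. The protocol can therefore be simulated with $N$ runs, and the lower bounds apply to it. An example is cycle benchmarking [16] of an idle period, when each twirling layer is preceded by $\mathcal E_m$ and followed by $\mathcal E_s$.

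## V. Outlook

For prepare-evolve-measure experiments, we have determined the worst-case cost of learning dephasing rates under bounded, unknown SPAM errors, up to constant factors in its logarithm. The second-order scale $\epsilon_s\epsilon_m$ that appears in [1] limits every such protocol. At fixed error strengths, polynomially many runs improve on it by only a factor $\Theta(\log n)$, and a sparsity promise does not remove this limit.

An efficient method must therefore use further assumptions or further resources. Our hard instances contain qubits that do not dephase, and errors that scramble many qubits at once. We do not know the complexity when all qubits dephase at comparable rates, and our lower bound does not address local SPAM errors. It also does not cover joint measurements on the outputs of several runs, or untwirled circuits that pass a state through $\Lambda_t$ repeatedly. Finally, for diagonal $C$, a factor $\log^2\xi$ remains between the exponents of the upper and lower bounds.

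## Appendix A: Symmetric Sums of Pauli Operators

Here we prove (2.2). By telescoping, it suffices to show that $\|F_w-F_{w+2}\|\le K/n$ when $n/3\le w\le2n/3-2$.

Fix a joint eigenvector of the $X_i$, with eigenvalues $x_i=\pm1$. Let $g\le n/2$ be the number of occurrences of the less frequent sign. Choose distinct random indices $i,j$, and a random $w$-element subset $S$ of the other indices. The eigenvalue of $F_w-F_{w+2}$ is

$$
\mathbb E\Big[(1-x_ix_j)\prod_{l\in S}x_l\Big]=\frac{4g(n-g)}{n(n-1)}\ \mathbb E\Big[\prod_{l\in S}x_l\ \Big|\ x_i\ne x_j\Big].
$$

The eigenvalue is zero if $g=0$, so assume $g\ge1$ and fix $i,j$ with $x_i\ne x_j$. Among the other indices, form $g'=\min\{g-1,\lfloor n/12\rfloor\}\ge g/6-1$ disjoint pairs of opposite signs.

Say that $S$ *splits* a pair if it contains exactly one member. Exchanging the members of the first split pair is a sign-reversing involution. So the conditional expectation is bounded in magnitude by the probability that no pair is split.

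Reveal the pairs one at a time. At each step, at least $n/6$ members and $n/6$ nonmembers of $S$ remain unrevealed. The next pair is therefore split with probability at least $1/18$. The eigenvalue has magnitude at most $(4g/n)(17/18)^{g/6-1}\le K/n$.

## Appendix B: Hiding the Random Unitaries

We first show that, for a Haar-random $U$ and any $D\times D$ matrices $A_1,\dots,A_M$,

$$
\mathbb E\prod_{i=1}^M|\operatorname{Tr}A_iU|^2\ \ge\ \Big(1-\frac{M^2}D\Big)\prod_{i=1}^M\mathbb E|\operatorname{Tr}A_iU|^2. \tag{B1}
$$

Let $Y$ be the average of $A_{\pi(1)}\otimes\cdots\otimes A_{\pi(M)}$ over all permutations $\pi$. Then $\prod_i\operatorname{Tr}A_iU=\operatorname{Tr}(YU^{\otimes M})$. By Schur-Weyl duality,

$$
U^{\otimes M}=\bigoplus_\mu R_\mu(U)\otimes I_{d_\mu},\qquad Y=\bigoplus_\mu Y_\mu\otimes I_{d_\mu},
$$

where $\mu$ runs over partitions of $M$ with at most $D$ rows. The hook-content formula gives

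$$
\dim R_\mu=\frac{d_\mu}{M!}\prod_{(i,j)\in\mu}(D+j-i)\le\frac{d_\mu(D+M)^M}{M!}.
$$

By Schur orthogonality, the left side of (B1) equals

$$
\sum_\mu\frac{d_\mu^2\|Y_\mu\|_F^2}{\dim R_\mu}\ \ge\ \frac{M!\,\|Y\|_F^2}{(D+M)^M}=\frac{\operatorname{per}\big[\operatorname{Tr}A_i^\dagger A_j\big]}{(D+M)^M}.
$$

The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [17]. Also $\mathbb E|\operatorname{Tr}A_iU|^2=\|A_i\|_F^2/D$ and $(1+M/D)^{-M}\ge1-M^2/D$. This proves (B1).

Now consider either hypothesis in Lemma IV.1. We may assume $N^2<D$. Fix the protocol's random choices and a complete transcript. This fixes the input $\rho_i$, the time $t_i$ and the observed POVM element $E_i$ in every run. Given the unitaries, the probability of the transcript is

$$
\prod_{i=1}^Nf_i,\qquad f_i=\operatorname{Tr}\big[E_i(\Lambda_{t_i}\otimes\mathrm{id})(\rho_i)\big].
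$$

Expand $f_i$ using (4.3), and view it as a function of one unitary $U_\nu$. Terms containing neither $\mathcal U_\nu$ nor $\mathcal U_\nu^\dagger$ are nonnegative constants. So is the term containing both, since they cancel. Every other term has the form $\sum_j|\operatorname{Tr}A_jU_\nu|^2$, as one sees by taking Kraus decompositions and using $|\operatorname{Tr}AU^\dagger|=|\operatorname{Tr}A^\dagger U|$.

Expanding the product and applying (B1) to each term gives

$$
\mathbb E_{U_\nu}\prod_if_i\ \ge\ (1-N^2/D)\prod_i\mathbb E_{U_\nu}f_i .
$$

Averaging replaces each unpaired $\mathcal U_\nu$ or $\mathcal U_\nu^\dagger$ by the completely positive map $\mathcal D$. So the averaged factors have the same form as functions of the other unitaries, and we can repeat the argument for all $3L+1$ branches:

$$
\mathbb E\prod_if_i\ \ge\ \Big(1-\frac{(3L+1)N^2}D\Big)\prod_i\mathbb Ef_i .
$$

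The product on the right is the probability of the transcript under the averaged channels. The inequality holds for every transcript, so the two distributions are within total variation distance $(3L+1)N^2/D$.

## Appendix C: Construction of the Weights

Here we prove Lemma IV.2. Let $m=k/32$, write $\operatorname{sinc}x=(\sin x)/x$, and define

$$
g(x)=\frac2\pi\operatorname{sinc}(2x)\,\operatorname{sinc}^6\!\Big(\frac x{12}\Big)\operatorname{sinc}^m\!\Big(\frac x{2m}\Big).
$$

The Fourier transform $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$ is the indicator of $[-2,2]$, convolved with a probability measure on $[-1,1]$. Hence $\hat g=1$ on $[-1,1]$, and $\hat g=0$ outside $[-3,3]$.

Each factor $\operatorname{sinc}(ax)$ is bounded by $\min\{1,1/|ax|\}$, and its derivative is bounded by $2a$ times this quantity. The scales $a$ sum to 3. Therefore

$$
|g(x)|+|g'(x)|\le K(1+|x|)^{-7}\min\{1,2m/|x|\}^m. \tag{C1}
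$$

Let $P$ be a polynomial of degree less than $m$. The function $g(x-\theta)P(x)$ decays at least as fast as $|x|^{-8}$, and its Fourier transform is supported in $[-3,3]$. Poisson summation gives

$$
\sum_{y\in\mathbb Z}g(y-\theta)P(y)=\int g(x)P(x+\theta)\,dx=P(\theta). \tag{C2}
$$

The last equality holds because $\hat g=1$ near the origin.

Define $w_y=g(y-\theta)-g(y)$ for all integers $y$. By (C1) and the mean value theorem,

$$
|w_y|\le K|\theta|(1+|y|)^{-7}\min\{1,4m/|y|\}^m. \tag{C3}
$$

Now let $P$ be the Taylor polynomial of $\phi$ of degree $m-1$. By Cauchy's estimate, the $i$th Taylor coefficient has magnitude at most $2^i$. So $|\phi(z)-P(z)|\le2^{1-m}$ for $|z|\le1/4$, and $|P(z)|\le2(4|z|)^m$ for $|z|\ge1/4$. By (C2),

$$
\sum_{y\in\mathbb Z}w_yP(y/k)=P(\theta/k)-P(0).
$$

By (C3), the terms with $|y|>k/4$ contribute at most $K(16m/k)^m=K2^{-m}$ in total. In the other terms, and on the right side, replacing $P$ by $\phi$ costs at most $K2^{-m}$. This proves the lemma.
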